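\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pmm}{\{-1,1\}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Popt}{\mathsf{P}_{opt}}
\newcommand{\Pk}{\mathcal{P}_k}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\Demp}{\hat{D}}
\newcommand{\Piest}{\hat{\Pi}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

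\begin{document}
\title{On a Pointwise Inequality for Agnostic PAC Learning using $\Ltwo$-Regression and Fourier-based Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Heidari and Szpankowski that $\Ltwo$-polynomial regression learns every $(\epsilon,k)$-approximated class with error $2\Popt+3\epsilon$ plus a sampling term, where $\Popt$ is the least error in the class. The proof consists of one inequality between three numbers, the normal equations, and the textbook VC bound. It uses no randomized rounding and no averaging over thresholds, and it gives $2\Popt+\epsilon$ with the same sampling term. The same inequality proves their companion theorem on the Fourier algorithm under unknown product distributions, with an explicit constant. It also shows that the threshold search can be dropped. In that case VC theory is not needed either, and the sampling term becomes $2m/(n+1)$ for regression on $m$ features.
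\end{abstract}

\section{Introduction}
We consider agnostic binary classification \cite{KSS}. A learner sees $n$ independent examples from an unknown distribution $D$ on $\cX\times\pmm$, and its error is compared with the least error $\Popt$ in a class $\cC$. A basic method is to fit a polynomial of degree at most $k$ by least squares and then threshold it. Suppose that each member of $\cC$ is within $\Ltwo$-distance $\epsilon$ of such a polynomial. The main theorem of Heidari and Szpankowski \cite[Theorem 1]{HS21} bounds the expected error of this method, for $\cX\subseteq\RR^d$, by
\begin{equation}\label{eq:HS}
2\Popt+3\epsilon+\sqrt{\frac{2d^{k+1}}{n}\log\frac{en}{d^{k+1}}}.
\end{equation}
The last term is the usual VC bound, and the content of the theorem is the factor $2$. Bounding the 0-1 loss by the square loss cannot give this factor, since each mistake of a $\pm1$-valued concept has square loss $4$. The established remedy is to recover a factor $\frac12$ by rounding at random. In this paper we remove that step.

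\subsection{Our approach}
Let $y$ be a label, $t$ the fitted value, and $c$ the prediction of a concept in $\cC$. In place of the square $(y-t)^2$ we use the product $(y-t)(c-t)$. Checking the two cases $c=\pm y$ gives
\[
\ind\{y\neq\sign[t]\}\le 2\cdot\ind\{y\ne c\}+(y-t)(c-t).
\]
The first term on the right averages to twice the error of the concept. The second averages to at most $\epsilon$: the least-squares residual has norm at most $1$ and is orthogonal to the polynomials of degree at most $k$, while the other factor is within $\epsilon$ of such a polynomial. This is the whole argument for the factor $2$.

\subsection{Summary of the Results}
\textbf{1)} The regression algorithm of \cite{HS21}, unchanged, satisfies \eqref{eq:HS} with $\epsilon$ in place of $3\epsilon$ (Theorem~\ref{thm:main}). The proof needs only Lemma~\ref{lem:key} and two textbook facts. It does not use the appendix.

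\textbf{2)} The same lemma gives two further results.
\begin{itemize}
\item The Fourier algorithm satisfies the bound of \cite[Theorem 2]{HS21}, with $\epsilon$ in place of $2\epsilon$ and an absolute constant in the sampling term (Theorem~\ref{thm:fourier}).
\item The sign of any least-squares fit from an $m$-dimensional space has expected error at most $2\Popt+\epsilon+2m/(n+1)$ (Theorem~\ref{thm:general}). This proof uses neither VC theory nor concentration inequalities.
\end{itemize}

\subsection{Related Works}
The low-degree algorithm is due to Linial, Mansour and Nisan \cite{LMN}, and its extension to product distributions to Furst, Jackson and Smith \cite{FJS}. Kalai, Klivans, Mansour and Servedio \cite{KKMS} obtained the factor $8$ for the square loss and the factor $1$ for $\mathcal{L}_1$-regression. We keep their scheme of bounding the empirical error and then applying VC theory. The factor $2$ for a randomized hypothesis on the cube comes from Blum \emph{et al.} \cite{Blum} and Jackson \cite{Jackson}; see the account in \cite{HS23}.

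The proof of \eqref{eq:HS} breaks off in the arXiv text of \cite{HS21}, but its introduction gives the route: a suitable threshold has error at most half the square loss. The sequel \cite{HS23} also reaches the factor $2$ through a threshold lemma. We compare with the shortest completion of this route that we know, which has four steps:
\begin{enumerate}
\item draw a threshold $\theta$ with density $1-|\theta|$ on $[-1,1]$;
\item integrate to find the probability of a mistake, and bound this piecewise quadratic function by $\frac12(y-t)^2$;
\item compare the best threshold with the random one;
\item bound the square loss by Minkowski's inequality, expand, and estimate the cross term.
\end{enumerate}
We replace these steps by the two-case inequality above and orthogonality. The final VC step is common to both proofs. Our argument works at $\theta=0$, where the pointwise bound $\frac12(y-t)^2$ is false. This is why one lemma serves both algorithms.

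The closest argument to ours is the separate proof of \cite[Theorem 2]{HS21}, which already uses the plain sign and orthogonal projection. It bounds the error by the mean of two squared distances, rewrites these through $1$-norms and $2$-norms, and applies a lower bound on $\Popt$ in terms of the $1$-norm of the projection. The right side of our inequality equals $\frac12(y-t)^2+\frac12(c-t)^2$, so it is a variant of their first step. The change is to measure the second distance to the concept instead of to the output, which removes both the $1$-norms and the lower bound on $\Popt$.

For estimated biases, \cite{HS21} and \cite{AM} compare true and empirical parities one at a time. We compare the two inner products instead. The leave-one-out method used for Theorem~\ref{thm:general} is that of Forster and Warmuth \cite{FW} and of Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{MVZ}, who apply it to the square loss.

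\section{Preliminaries}
\noindent\textbf{Notation:} Inputs lie in $\cX\subseteq\RR^d$, and $\Pk$ is the space of polynomial functions on $\cX$ of degree at most $k$. Logarithms are natural and $\sign[0]=1$. The examples $(x_i,y_i)$, $1\le i\le n$, are drawn independently from $D$, and $\Demp$ is their empirical distribution. Algorithms may break ties in any measurable way.

\subsection{Hilbert Space and VC Facts}
For a distribution $Q$ on $\cX\times\pmm$, write
\[
\ip{f}{g}_Q=\EE_Q[fg],\qquad \norm{f}_Q^2=\ip{f}{f}_Q,\qquad \err_Q(g)=\PP_Q\{Y\ne g(X)\}.
\]
As in \cite{HS21}, we treat the label $Y$ as a unit vector of $\Ltwo(Q)$.

\begin{fact}[Normal equations]\label{fact:normal}
Let $\cH\subseteq\Ltwo(Q)$ be a linear space, and let $p_Q$ minimize $\norm{Y-p}_Q$ over $p\in\cH$. Then $Y-p_Q$ is orthogonal to $\cH$. In particular, $\norm{p_Q}_Q^2+\norm{Y-p_Q}_Q^2=1$.
\end{fact}

By the Cauchy--Schwarz inequality, it follows that for all $c\in\Ltwo(Q)$ and $p,q\in\cH$,
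\begin{equation}\label{eq:orth}
\ip{Y-p_Q}{c-p}_Q=\ip{Y-p_Q}{c-q}_Q\le\norm{c-q}_Q.
\end{equation}

\begin{fact}[VC bound]\label{fact:VC}
If $v$ is an integer with $\dim\Pk\le v\le n$, then
\[
\EE\sup_{p\in\Pk}\Big(\err_D(\sign[p])-\err_{\Demp}(\sign[p])\Big)\le\sqrt{\frac{2v}{n}\log\frac{en}{v}}.
\]
\end{fact}

This is the standard estimate from \cite[Chapter 3]{MRT}; we recall where the constant comes from. The signs of a linear space of dimension at most $v$ have VC dimension at most $v$ \cite{Dudley}. By Sauer's lemma they form at most $N=(en/v)^v$ patterns on the sample. Since the loss is $(1-yg(x))/2$, symmetrization bounds the left side by the Rademacher average of these patterns. By Massart's lemma, that average is at most $\sqrt{2\log N/n}$.

\section{PAC Learning with Least Squares}
We analyze the two algorithms of \cite{HS21}. The first applies to any input distribution.

\begin{algorithm}[H]
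\caption{$\Ltwo$-Polynomial Regression}\label{alg:L2}
\begin{algorithmic}[1]
\State Choose $\hat p\in\Pk$ minimizing $\norm{Y-p}_{\Demp}$.
\State Choose $\theta\in[-1,1]$ minimizing $\err_{\Demp}(\sign[\hat p-\theta])$.
\State Output $\hat g=\sign[\hat p-\theta]$.
\end{algorithmic}
\end{algorithm}

\subsection{The Fourier-Based Algorithm}\label{sub:fourier}
For the second algorithm, let $1\le k\le d$, and let the input marginal be a product distribution $\nu$ on $\pmm^d$ with unknown means $\mu_j\in(-1,1)$. The parities
\[
\psi_S(x)=\prod_{j\in S}\frac{x_j-\mu_j}{\sqrt{1-\mu_j^2}},\qquad S\subseteq\{1,\dots,d\},\quad |S|\le k,
\]
form an orthonormal basis of $\Pk$ under $\nu$.

\begin{algorithm}[H]
\caption{Fourier Algorithm}\label{alg:fourier}
\begin{algorithmic}[1]
\State Define $\hat\psi_S$ as $\psi_S$, with the sample means $\hat\mu_j$ in place of $\mu_j$.
\State Set $\Piest=\sum_{|S|\le k}\ip{Y}{\hat\psi_S}_{\Demp}\,\hat\psi_S$.
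\State Output $\hat g=\sign[\Piest]$.
\end{algorithmic}
\end{algorithm}

If some $|\hat\mu_j|=1$, the output may be arbitrary. For $\delta\in(0,1)$, put
\begin{equation}\label{eq:eta}
M=\frac{d^k}{(k-1)!},\qquad c_k=\max_{|S|\le k}\norm{\psi_S}_\infty^2,\qquad
\eta=\sqrt{\frac{Mc_k}{n}\log\frac{4M}{\delta}}.
\end{equation}
The next lemma is used only for Theorem~\ref{thm:fourier}, and is proved in Appendix~\ref{app:est}.

\begin{lem}\label{lem:est}
Let $p^*$ minimize $\norm{Y-p}_D$ over $\Pk$. If $\eta\le1/36$, then with probability at least $1-\delta$ the polynomial $\Piest$ is defined and $\norm{\Piest-p^*}_D\le12\eta$.
\end{lem}

\section{Polynomially Approximated Classes}
In this section we define the classes, prove the pointwise inequality, and state the main theorem.

\begin{definition}
A class $\cC$ of functions $\cX\to\pmm$ is \emph{$\epsilon$-approximated} by a linear space $\cH$ if $\inf_{q\in\cH}\norm{c-q}_D\le\epsilon$ for every $c\in\cC$. When $\cH=\Pk$, it is \emph{$(\epsilon,k)$-approximated}. We write $\Popt=\inf_{c\in\cC}\err_D(c)$.
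\end{definition}

\begin{lem}\label{lem:key}
For all $y,c\in\pmm$ and $t\in\RR$,
\begin{equation}\label{eq:key}
\ind\{y\ne\sign[t]\}\le2\cdot\ind\{y\ne c\}+(y-t)(c-t).
\end{equation}
\end{lem}
\begin{proof}
If $c=-y$, the right side is $1+t^2\ge1$. If $c=y$, it is $(1-yt)^2$, which is nonnegative, and is at least $1$ when $y\neq\sign[t]$ because then $yt\le0$.
\end{proof}

\subsection{PAC Learning Bounds}
\begin{theorem}\label{thm:main}
Let $\cC$ be $(\epsilon,k)$-approximated, and let $v$ be an integer with $\dim\Pk\le v\le n$. The output of Algorithm~\ref{alg:L2} satisfies
\[
\EE\,\err_D(\hat g)\le2\Popt+\epsilon+\sqrt{\frac{2v}{n}\log\frac{en}{v}}.
\]
\end{theorem}

For $d\ge2$ we have $\dim\Pk\le1+d+\dots+d^k\le d^{k+1}$. Taking $v=d^{k+1}\le n$ therefore gives \eqref{eq:HS}. These conventions on $d$ and $n$ are implicit in \eqref{eq:HS}, which can fail without them; see Remark~\ref{rem:range}.

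\section{Proof of Theorem \ref{thm:main}}
Fix $c\in\cC$ and $q\in\Pk$. For every sample,
\begin{align*}
\err_{\Demp}(\hat g)&\le\err_{\Demp}(\sign[\hat p])
&&\text{since $\theta=0$ is allowed,}\\
&\le2\,\err_{\Demp}(c)+\ip{Y-\hat p}{c-\hat p}_{\Demp}
&&\text{by Lemma~\ref{lem:key},}\\
&\le2\,\err_{\Demp}(c)+\norm{c-q}_{\Demp}
&&\text{by \eqref{eq:orth}.}
\end{align*}
By Jensen's inequality, the last line has expectation at most $2\,\err_D(c)+\norm{c-q}_D$. Taking the infimum over $q$ and then over $c$ gives $\EE\,\err_{\Demp}(\hat g)\le2\Popt+\epsilon$. Since $\hat p-\theta\in\Pk$, Fact~\ref{fact:VC} completes the proof.\hfill$\square$

\begin{remark}\label{rem:range}
In the following two examples, $\cC$ consists of all labelings of a finite set on which $\Pk$ interpolates exactly. The target is a uniformly random member of $\cC$. Thus $\Popt=0$, every $\epsilon>0$ is admissible, and any learner errs with probability $\frac12$ at an unseen point.

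For $d=1$, take the uniform distribution on $k+1\gg n$ points. The error is close to $\frac12$, which contradicts \eqref{eq:HS} for large $n$. Theorem~\ref{thm:main} covers $d=1$ with $v=k+1$.

For $n<d^{k+1}$, take $k=2$ and $n=\lceil d^3/e\rceil$, so that the root in \eqref{eq:HS} is $O(d^{-3/2})$. Put mass $1/n$ on each $0$-$1$ vector with exactly two ones, and the remaining mass on the origin. The error is at least $\frac1{2n}\binom d2(1-\frac1n)^n=\Omega(1/d)$.
\end{remark}

\noindent\textbf{PAC bounds for the Fourier algorithm:}
We now run the same argument under $D$ instead of $\Demp$.

\begin{theorem}\label{thm:fourier}
In the setting of Section~\ref{sub:fourier}, let $\cC$ be $(\epsilon,k)$-approximated. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:fourier} satisfies
\[
\err_D(\hat g)\le2\Popt+\epsilon+36\sqrt{\frac{d^kc_k}{(k-1)!\,n}\log\frac{4d^k}{(k-1)!\,\delta}}.
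\]
\end{theorem}
\begin{proof}
The last term is $36\eta$, so we may assume $\eta\le1/36$. On the event of Lemma~\ref{lem:est}, the distance $\Delta=\norm{\Piest-p^*}_D$ is at most $12\eta\le1$. For $c\in\cC$ and $q\in\Pk$, Lemma~\ref{lem:key} gives
\begin{align*}
\err_D(\hat g)&\le2\,\err_D(c)+\ip{Y-p^*}{c-\Piest}_D+\ip{p^*-\Piest}{c-\Piest}_D\\
&\le2\,\err_D(c)+\norm{c-q}_D+3\Delta.
\end{align*}
The second line uses \eqref{eq:orth} and $\norm{c-\Piest}_D\le\norm{c}_D+\norm{p^*}_D+\Delta\le3$. Take the infimum over $q$ and then over $c$.
\end{proof}

\section{Learning Other Classes}
We close with the two extensions considered in \cite{HS21}.

\subsection{Half-spaces}
Kalai \emph{et al.} \cite{KKMS} proved that, when the input marginal is Gaussian or uniform on the unit sphere, half-spaces are $(\epsilon,k)$-approximated for some $k=O(\epsilon^{-4})$ independent of $d$. With Theorem~\ref{thm:main}, this recovers \cite[Theorem 3]{HS21}.

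\begin{corollary}
For these marginals and this $k$, if $n\ge v=\binom{d+k}{k}$, then Algorithm~\ref{alg:L2} learns half-spaces with expected error at most $2\Popt+\epsilon+\sqrt{(2v/n)\log(en/v)}$.
\end{corollary}

\subsection{Classes approximated by a linear space}
The proof of Theorem~\ref{thm:main} gains nothing from the search over $\theta$. When the search is omitted, Fact~\ref{fact:VC} can be replaced by a trace computation.

\begin{theorem}\label{thm:general}
Let $\cC$ be $\epsilon$-approximated by a linear space $\cH$ of dimension $m$. Let $\hat h$ be any minimizer of $\norm{Y-h}_{\Demp}$ over $\cH$. Then, for every $n\ge1$,
\[
\EE\,\err_D(\sign[\hat h])\le2\Popt+\epsilon+\frac{2m}{n+1}.
\]
\end{theorem}
\begin{proof}
Draw $n+1$ examples, with empirical distribution $Q$ and label vector $y$. Let $V\subseteq\RR^{n+1}$ be the space of value vectors of the members of $\cH$, and let $P$ be the orthogonal projection onto $V$. Then $t=Py$ is the value vector of a least-squares fit under $Q$. The diagonal entries $\ell_i=P_{ii}$ lie in $[0,1]$ and sum to $\dim V\le m$.

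Fix $i$, and let $u\in V$ be the value vector of the fit computed without example $i$. Obtain $y'$ from $y$ by replacing $y_i$ with $u_i$. By Fact~\ref{fact:normal} for the other $n$ examples, $y'-u$ is orthogonal to $V$. Hence $u=Py'$. The $i$th coordinate reads $u_i=t_i+\ell_i(u_i-y_i)$, that is,
\[
y_it_i=\ell_i+(1-\ell_i)\,y_iu_i.
\]
Let $Z_i=\ind\{y_i\ne\sign[u_i]\}$. If $Z_i=1$, then $y_it_i\le\ell_i$, and so $(1-y_it_i)^2\ge1-2\ell_i$. For any $c\in\cC$, the two cases in the proof of Lemma~\ref{lem:key} now give
\[
Z_i\le2\cdot\ind\{y_i\ne c(x_i)\}+(y_i-t_i)(c(x_i)-t_i)+2\ell_i.
\]
Average over $i$ and apply \eqref{eq:orth}. For every $q\in\cH$,
\[
\frac1{n+1}\sum_{i=1}^{n+1}Z_i\le2\,\err_Q(c)+\norm{c-q}_Q+\frac{2m}{n+1}.
\]
Each $Z_i$ has expectation $\EE\,\err_D(\sign[\hat h])$, because example $i$ is independent of the other $n$. Take expectations and infima as in the proof of Theorem~\ref{thm:main}.
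\end{proof}

\begin{remark}
Theorem 4 of \cite{HS21} states a bound for this predictor in terms of the VC dimension of $\cC$ alone. Some dependence on $\cH$ is necessary. Let $X$ be uniform on $N\gg n$ points, let $Y=1$, let $\cC$ consist of the two constants, and let $\cH$ contain all functions. The minimizer that equals $-1$ off the sample has error at least $1-n/N$.
\end{remark}

\appendices
\section{Proof of Lemma \ref{lem:est}}\label{app:est}
Let $\hat\nu$ be the product distribution on $\pmm^d$ with means $\hat\mu_j$. When all $|\hat\mu_j|<1$, the $\hat\psi_S$ form an orthonormal basis of $\Pk$ under $\hat\nu$. The definition of $\Piest$ therefore says that
\begin{equation}\label{eq:riesz}
\ip{\Piest}{f}_{\hat\nu}=\ip{Y}{f}_{\Demp}\qquad\text{for all }f\in\Pk.
\end{equation}
We compare this with the normal equations $\ip{p^*}{f}_\nu=\ip{Y}{f}_D$, one side at a time.

Put $L=\log(4M/\delta)$. The sequence $d^j/j!$ is nondecreasing for $0\le j\le d$. Hence there are at most $1+M\le2M$ sets $S$ with $|S|\le k$. Also, $M=d$ when $k=1$, and $M\ge d^2$ when $k\ge2$.

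\medskip
\noindent\textit{The right sides.}
We have $|Y\psi_S|\le\sqrt{c_k}$. By Hoeffding's inequality, the sample mean of $Y\psi_S$ is further than $\tau=2\eta/\sqrt M$ from its expectation with probability at most $2e^{-n\tau^2/(2c_k)}=2e^{-2L}$. The union of these events has probability at most $4Me^{-2L}\le\delta/2$. Outside it, expanding $f$ in the basis $\psi_S$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:right}
\big|\ip{Y}{f}_{\Demp}-\ip{Y}{f}_D\big|\le\sqrt{2M}\,\tau\norm{f}_\nu\le3\eta\norm{f}_\nu\qquad\text{for all }f\in\Pk.
\end{equation}

\medskip
\noindent\textit{The left sides.}
Write $\psi_j=\psi_{\{j\}}$, and let $\pi_j\le\frac12$ be the probability of the rarer value of $X_j$. Then $c_k\ge\norm{\psi_j}_\infty^2=(1-\pi_j)/\pi_j\ge1/(2\pi_j)$. Put $\rho=3\eta/\sqrt M<1$. By the multiplicative Chernoff bound, the frequency of that value is further than $\rho\pi_j$ from $\pi_j$ with probability at most $2e^{-n\pi_j\rho^2/3}\le2e^{-L}$. Thus, outside an event of probability at most $2de^{-L}\le\delta/2$, the marginals satisfy
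\begin{equation}\label{eq:ratio}
\big|\hat\nu_j(a)/\nu_j(a)-1\big|\le\rho\qquad\text{for all $j$ and $a=\pm1$}.
\end{equation}
In particular, all $|\hat\mu_j|<1$. We claim that \eqref{eq:ratio} implies
\begin{equation}\label{eq:left}
\big|\ip{g}{f}_{\hat\nu}-\ip{g}{f}_\nu\big|\le6\eta\norm{g}_\nu\norm{f}_\nu\qquad\text{for all }f,g\in\Pk.
\end{equation}

If $k\ge2$, then $d\rho\le3\eta\le1$. Multiplying over the coordinates gives $|\hat\nu/\nu-1|\le e^{d\rho}-1\le6\eta$ at every point, and \eqref{eq:left} follows by the Cauchy--Schwarz inequality.

If $k=1$, then $d\rho^2=9\eta^2$. Let $G$ be the Gram matrix of $1,\psi_1,\dots,\psi_d$ under $\hat\nu$. By \eqref{eq:ratio}, $|\EE_{\hat\nu}\psi_j|\le\rho$ and $|\EE_{\hat\nu}\psi_j^2-1|\le\rho$. By independence, $|\EE_{\hat\nu}[\psi_i\psi_j]|\le\rho^2$ for $i\ne j$. The squared entries of $G-I$ therefore sum to at most $3d\rho^2+d^2\rho^4=27\eta^2+81\eta^4\le36\eta^2$. So $G-I$ has operator norm at most $6\eta$, which is \eqref{eq:left}.

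\medskip
\noindent\textit{Conclusion.}
With probability at least $1-\delta$, all of \eqref{eq:riesz}--\eqref{eq:left} hold. Take $f=\Piest-p^*$ and $\Delta=\norm{f}_\nu$, and note that $\norm{\Piest}_\nu\le1+\Delta$. Then
\begin{align*}
\Delta^2&=\ip{\Piest}{f}_\nu-\ip{Y}{f}_D\\
&=\big(\ip{\Piest}{f}_\nu-\ip{\Piest}{f}_{\hat\nu}\big)+\big(\ip{Y}{f}_{\Demp}-\ip{Y}{f}_D\big)\\
&\le6\eta(1+\Delta)\Delta+3\eta\Delta.
\end{align*}
Hence $\Delta\le9\eta/(1-6\eta)\le12\eta$.\hfill$\square$

\end{document}
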